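# THE CURSE OF HORIZON IN OPTIMAL REPRESENTATION BALANCING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RepB-SDE (Lee et al., 2021) avoids step-wise importance sampling by bounding distribution shift with a kernel distance times a constant $B_\phi$. During policy optimization, one representation and one constant must serve all candidate policies. We ask how small this constant can be when the representation and the kernel are chosen optimally. In the worst case it equals, within a factor of two, the horizon $H$ times the root second moment of the trajectory importance weights under the best behavior. Allowing approximation error corresponds to allowing biased weights. For Gaussian policies in a KL ball of radius $\kappa$, a dimension-free exact constant exists if and only if $\gamma e^\kappa<1$, and at fixed accuracy the constant is $He^{\Theta(\kappa H)}$. Bounded stationary distribution ratios, which remove the curse of horizon from importance sampling, reduce the constant to $He^{\widetilde\Theta(\sqrt{\kappa H})}$ and no further.

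## 1 INTRODUCTION

Offline reinforcement learning (RL) evaluates policies on data that other policies collected. Step-wise importance sampling (IS) corrects the mismatch with products of action probability ratios (Precup et al., 2000). The variance of these products can grow exponentially with the horizon. This *curse of horizon* has motivated methods that compare stationary distributions instead of trajectories (Liu et al., 2018a; Nachum et al., 2019).

RepB-SDE (Lee et al., 2021) applies this idea to model learning. It bounds the model loss under a target policy by the loss on the data plus $B_\phi$ times an integral probability metric (IPM). Here $B_\phi$ is the norm of the cumulative model loss in a reproducing kernel Hilbert space (RKHS) built on the learned representation $\phi$. No importance weight appears, and $B_\phi$ is replaced by a hyperparameter.

For one target policy, a good representation always exists, because the cumulative loss can itself be a feature. However, the policy optimization step holds the representation and the hyperparameter fixed while the policy varies. We therefore ask: **how large must $B_\phi$ be when the best possible representation is shared by a class of policies?**

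We show that the worst-case answer is the size of the importance weights that the method was designed to avoid (Theorem 4.2). This yields sharp rates for mixtures of policies and for Gaussian trust regions (Proposition 5.1 and Theorem 5.2). We then consider Gaussian policies with comparable stationary distributions, the setting most favorable to stationary distribution methods. There the value functions are close to polynomials of degree $O(\sqrt{\kappa H})$ in the policy parameters, and the exponent of the curse drops to its square root, up to a logarithm (Theorem 5.3). The remaining growth occurs even when all policies have the same state distribution.

## 2 RELATED WORK

**Balancing and stationary distribution correction** RepBM (Liu et al., 2018b) balances representations at each timestep. RepB-SDE replaces these terms by one IPM, using the change of variables of DualDICE (Nachum et al., 2019). Realizability of value functions also underlies minimax weight learning (Uehara et al., 2020), and it is assumed across a policy class in pessimistic policy optimization (Xie et al., 2021). These works take the function class as given. We determine how large an RKHS ball must be to meet the assumption.

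**Representations for many policies** The closest question is that of Bellemare et al. (2019), who characterize the best representation for all value functions of a fixed MDP through the value polytope. Dabney et al. (2021) restrict attention to the policies met during improvement. Jia et al. (2023) measure policy classes in the worst case over MDPs, but for sample complexity. To our knowledge, no earlier work determines the optimal norm as a function of the policy class and the horizon. The features in our first upper bound are predictions under open-loop action sequences, an idea from predictive state representations (Littman et al., 2001).

**Factorization norms and importance sampling** The quantity we study is an approximate $\gamma_2$ factorization norm (Linial & Shraibman, 2009), related to the approximate margin complexity of Kamath et al. (2020). At zero error, the analytic core of Theorem 4.2 is the classical change of density for operators into $L^1$ (Maurey, 1974; Pisier, 2012). At positive error, the features may depend nonlinearly on the loss. We handle this by a random thinning argument, with three-valued variables of the kind used by Rosenthal (1970). Biased weights are studied by Ionides (2008), and the exponential dependence of IS on KL divergence by Chatterjee & Diaconis (2018).

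**Exponential weights** The upper bound in Theorem 5.3 adapts the conjugation method of Combes & Thomas (1973) and Davies (1987). Polynomial degree in the policy parameter takes the place of spatial distance. The lower bound ends with the standard Parseval argument for parities.

## 3 PRELIMINARIES

Consider an MDP with transition kernel $T$, initial distribution $d_0$, discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. We write $x=(s,a)$. A policy $\pi$ has state-action transition kernel $P^\pi$ and discounted stationary distribution $d^\pi$. For a loss $g(x)\in[-1,1]$, define

$$f^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^tg,\qquad \pi h(s)=\mathbb E_{a\sim\pi(s)}h(s,a),\qquad V^\pi=\pi f^\pi .$$

Up to an affine rescaling, every such $g$ is a point-wise model loss, obtained by misspecifying a Bernoulli reward. Spaces are standard Borel, and kernels are measurable with separable RKHS. The letters $c,C$ denote positive absolute constants.

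**Representation balancing** A representation and a kernel on its range together define a kernel $k$ on state-action pairs. We optimize over all such kernels, normalized by $k(x,x)\le1$. For a data distribution $d^{\mathcal D}$, RepB-SDE uses

$$\mathrm{IPM}_k(\pi,d^{\mathcal D})=\sup_{\|\nu\|_k\le1}\Big\{(1-\gamma)\mathbb E_{d_0}[\pi\nu]-\mathbb E_{d^{\mathcal D}}[\nu-\gamma P^\pi\nu]\Big\}.$$

If $\|f^\pi\|_k\le B$, then every $d^{\mathcal D}$ satisfies

$$\mathbb E_{d^\pi}g\le\mathbb E_{d^{\mathcal D}}g+B\cdot\mathrm{IPM}_k(\pi,d^{\mathcal D}).\tag{1}$$

For a class of policies, the *optimal balancing constant* $B_\epsilon$ is the infimum of those $B$ for which a single kernel has the following property. For each policy $\pi$ in the class, there are $\nu_\pi$ and $c_\pi\in\mathbb R$ such that

$$\|\nu_\pi\|_k\le B,\qquad \mathbb E_{d_0}\big|V^\pi-c_\pi-\pi\nu_\pi\big|\le\epsilon H.\tag{2}$$

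The kernel may depend on the MDP, the loss and the class. Since Eq. (2) asks only for average accuracy, $B_\epsilon$ is a lower bound on $\sup_\pi\|f^\pi\|_k$ for every representation, however it was trained.

**Policy classes** Fix a family of distributions $(p_\theta)_{\theta\in\Theta}$ on a latent space $\mathcal U$. At each step, $\pi_\theta$ draws a fresh $u\sim p_\theta$. A *decoder*, which does not depend on $\theta$, then draws the action given $(s,u)$. For example, $u$ may select one of several base policies.

An *instance* consists of an MDP, a decoder and a loss. We write $B^*_\epsilon$ for the supremum of $B_\epsilon$ over instances. We take $\Theta$ finite. For infinite families, all quantities denote suprema over finite subfamilies.

**Importance weights** Let $\mathbb P_\theta$ be the law of the word $\omega=(u_1,\dots,u_\tau)$, where $\Pr(\tau=t)=(1-\gamma)\gamma^t$ and the letters are independent draws from $p_\theta$. Define

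$$W_\epsilon=\inf_Q\ \max_\theta\ \inf_w\big\{\|w\|_{L^2(Q)}:\ \|wQ-\mathbb P_\theta\|_1\le\epsilon\big\},$$

where $Q$ ranges over distributions on words. Thus $W_0^2$ is the second moment of the trajectory importance weights under the best behavior $Q$. Taking $\epsilon>0$ permits bias, as when weights are clipped.

For a step-wise behavior $q$, let $\varrho_t$ be the largest $L^2(q^{\otimes t})$ norm of $\prod_{j\le t}p_\theta(u_j)/q(u_j)$ over $\theta$. Drawing the length $t$ with probability proportional to $\gamma^t\varrho_t$ gives

$$HW_0\le\sum_{t\ge0}\gamma^t\varrho_t.\tag{3}$$

## 4 THE OPTIMAL BALANCING CONSTANT

### 4.1 NECESSITY OF REALIZABILITY

One might hope that Eq. (1) holds with a constant much smaller than its proof requires. The following lemma excludes this. All proofs are in Appendix A.

**Lemma 4.1.** *Suppose that Eq. (1), with $\epsilon$ added to its right side, holds for every policy in the class and every data distribution. Then $B\ge B_\epsilon$.*

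### 4.2 EQUIVALENCE WITH IMPORTANCE SAMPLING

**Theorem 4.2.** *For every family $(p_\theta)$ and every $\epsilon\ge0$,*

$$\tfrac12HW_{2\epsilon}\le B^*_\epsilon\le HW_\epsilon .$$

*The upper bound holds even if Eq. (2) is strengthened to $\sup_x|f^\pi(x)-\nu_\pi(x)|\le\epsilon H$.*

The upper bound turns an IS scheme into a representation. The lower bound says that, in the worst case, full knowledge of the MDP and the loss improves on this construction by at most a factor of two in norm and accuracy. Together with Lemma 4.1, the theorem places the worst-case optimal constant in Eq. (1) between $HW_0/2$ and $HW_0$.

**Detailed comparison to RepB-SDE** For a single policy $W_0=1$, so the theorem poses no obstacle to off-policy evaluation. It concerns the policy objective, Eqs. (7) and (9) of Lee et al. (2021), whose justification needs one $B_\phi$ over the class being searched.

The quantifier over data distributions in Lemma 4.1 cannot be dropped. For mixtures of $m$ policies and a fixed $d^{\mathcal D}$, the signed measures $\Delta^\pi=(1-\gamma)d_0\otimes\pi+\gamma d^{\mathcal D}P^\pi-d^{\mathcal D}$ span at most $m$ dimensions. An Auerbach basis gives at most $m$ functions $|h_j|\le1$ with $\|\Delta^\pi\|_1\le\sum_j|\int h_j\,d\Delta^\pi|$. Since $\mathbb E_{d^\pi}g-\mathbb E_{d^{\mathcal D}}g=\int f^\pi d\Delta^\pi$, the features $h_j/\sqrt m$ give Eq. (1) with $B=mH$ for this one distribution. Such a guarantee does not come from realizability, and it need not survive a change of data.

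## 5 CONSEQUENCES FOR STANDARD POLICY CLASSES

### 5.1 MIXTURES AND GAUSSIAN TRUST REGIONS

**Proposition 5.1.** *Let the family consist of all distributions on $m$ letters, so that the policies are mixtures of $m$ base policies. For fixed $m$ and $0\le\epsilon\le1/64$,*

$$B^*_\epsilon=\Theta\big(H^{1+(m-1)/4}\big).$$

Two policies can share a representation with constant $\sqrt2H$, but the segment between them can require order $H^{5/4}$.

Next, let $B^*_\epsilon(\kappa,m)$ refer to the Gaussian family $p_\theta=\mathcal N(\theta,I_m)$ with $|\theta|^2/2\le\kappa$, and put $B^*_\epsilon(\kappa)=\sup_mB^*_\epsilon(\kappa,m)$. This covers every actor of the form $a\sim\mathcal N(b(s)+\Psi(s)\theta,I)$ with $\|\Psi(s)\|_{\rm op}\le1$, and any squashing of it. The decoder outputs $b+\Psi u$ plus independent Gaussian noise of covariance $I-\Psi\Psi^\top$. The number $\kappa$ bounds the per-step KL divergence from $\pi_0$.

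**Theorem 5.2.** *Let $r=\kappa/\log(1/\gamma)$, so that $\kappa H/2\le r\le\kappa H$, and let $0<\epsilon\le1/64$.*

1. *If $r<1$, then $\frac1{2(1-\gamma e^\kappa)}\le B^*_0(\kappa)\le\frac1{1-\gamma e^\kappa}$. If $r\ge1$, then $B^*_0(\kappa)=\infty$.*
2. *If $m\ge\kappa H$, then $B^*_\epsilon(\kappa,m)\ge cHe^{\kappa H/32}$.*
3. *If $r\ge1$, then*
$$\Big|\log\frac{B^*_\epsilon(\kappa)}H-\frac{r-1}2\log\frac1\epsilon\Big|\le Cr\log\log\frac1\epsilon .$$

A trust region can therefore be represented exactly, with a dimension-free constant, precisely when its KL radius is below $\log(1/\gamma)$. Beyond that radius, the cost is a power of $1/\epsilon$ whose exponent grows linearly in the horizon.

### 5.2 BOUNDED STATIONARY DISTRIBUTION RATIOS

The hard instances for Theorem 4.2 record the history in the state, so their stationary ratios are as large as their trajectory ratios. Stationary distribution methods are intended for problems where the former are much smaller. The next theorem covers that case.

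**Theorem 5.3.** *Consider the Gaussian family with $1/H\le\kappa\le1$, and let $0<\epsilon\le1/64$.*

1. *Suppose that the state marginals of an instance satisfy $d^{\pi_\theta}\le\rho\,d^{\pi_{\theta'}}$ for all $\theta,\theta'\in\Theta$. Let $n=\lceil C\sqrt{\rho\kappa H}\log(8/\epsilon)\rceil$. There is a polynomial $p$ in $\theta$, of degree at most $n$ and with coefficients in $L^2(d_0)$, such that $\|V^{\pi_\theta}-p(\theta)\|_{L^2(d_0)}\le\epsilon H/2$ for every $\theta\in\Theta$. Moreover,*
$$B_\epsilon\le H\sqrt{2/\epsilon}\,(m+1)^{n/2}.$$
2. *If $m\ge\sqrt{\kappa H}$, there is an instance with deterministic transitions in which all policies have the same state distribution at every time, and*
$$B_\epsilon\ge cH\,2^{\sqrt{\kappa H}/8}.$$

For fixed $\epsilon$ and $\rho$, large $\kappa H$ and $m\ge\kappa H$, the worst-case value of $\log(B_\epsilon/H)$ is as follows.

| Instances | Lower bound | Upper bound |
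|---|---|---|
| Unrestricted | $\Omega(\kappa H)$ | $O(\kappa H)$ |
| Bounded stationary ratios | $\Omega(\sqrt{\kappa H})$ | $O(\sqrt{\kappa H}\log m)$ |

The square root has a short explanation. Weighting the degree-$j$ part of the value function by $e^{\beta j}$ perturbs the Bellman equation by about $\beta\sqrt\kappa$ times a conditional standard deviation. Averaging over the action removes the corresponding variance. The net growth per step is then of order $\rho\kappa\beta^2$, which discounting absorbs when $\beta$ is of order $1/\sqrt{\rho\kappa H}$.

## 6 CONCLUSION AND FUTURE WORK

The worst-case cost of sharing a representation across policies is the cost of trajectory importance sampling, with or without approximation. For Gaussian policies, bounded stationary ratios replace the exponent $\kappa H$ by its square root, up to a logarithm of the number of parameters.

Three questions about Theorem 5.3 remain open: whether the factor $\log m$ is needed, what the sharp dependence on $\rho$ is, and whether it suffices that one data distribution covers all the policies.

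## REFERENCES

- M. Bellemare et al. A geometric perspective on optimal representations for reinforcement learning. *NeurIPS*, 2019.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- W. Dabney et al. The value-improvement path. *AAAI*, 2021.
- E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 1987.
- E. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.
- Z. Jia et al. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough. *COLT*, 2020.
- R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 1981.
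- B.-J. Lee, J. Lee and K.-E. Kim. Representation balancing offline model-based reinforcement learning. *ICLR*, 2021.
- N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Struct. Algorithms*, 2009.
- M. Littman, R. Sutton and S. Singh. Predictive representations of state. *NeurIPS*, 2001.
- Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon. *NeurIPS*, 2018a.
- Y. Liu et al. Representation balancing MDPs for off-policy policy evaluation. *NeurIPS*, 2018b.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque*, 1974.
- O. Nachum, Y. Chow, B. Dai and L. Li. DualDICE. *NeurIPS*, 2019.
- G. Pisier. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.
- D. Precup, R. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
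- H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- T. Xie et al. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

## A PROOFS

We use three published results.

**Theorem A.1** (Sion, 1958). *Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. If $F$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, then $\min_X\sup_YF=\sup_Y\min_XF$.*

**Theorem A.2** (Szarek, 1976). *For independent uniform signs $\sigma_i$ and real numbers $a_i$, $\mathbb E|\sum_i\sigma_ia_i|\ge(\sum_ia_i^2/2)^{1/2}$.*

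**Theorem A.3** (Krichevsky & Trofimov, 1981). *On an alphabet of $m$ letters, there are laws $q_t$ on words of length $t$ with $p^{\otimes t}\le C_m(t+1)^{(m-1)/2}q_t$ for every letter distribution $p$.*

### A.1 PROOF OF LEMMA 4.1

Fix $\pi$ and let $e_\nu=g-\nu+\gamma P^\pi\nu$. Since $(1-\gamma)\mathbb E_{d_0}[\pi\nu]=\mathbb E_{d^\pi}[\nu-\gamma P^\pi\nu]$, the hypothesis reads

$$\sup_{d^{\mathcal D}}\ \min_{\|\nu\|_k\le B}\big(\mathbb E_{d^\pi}e_\nu-\mathbb E_{d^{\mathcal D}}e_\nu\big)\le\epsilon .$$

The ball is weakly compact, so Theorem A.1 gives one $\nu$ with $\mathbb E_{d^\pi}e_\nu-\inf e_\nu\le\epsilon$. The function

$$f^\pi-\nu-H\inf e_\nu=\sum_t\gamma^t(P^\pi)^t(e_\nu-\inf e_\nu)$$

is nonnegative, and its mean under $d_0\otimes\pi$ is at most $\epsilon H$. This gives Eq. (2). ∎

### A.2 PROOF OF THEOREM 4.2

Index $\Theta$ by $i$. In this subsection, $p_i$ denotes the density of $\mathbb P_i$ with respect to $\mu=\sum_j\mathbb P_j$, and integrals are against $\mu$ unless stated otherwise. We first derive a dual form of $W_\epsilon$.

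**Lemma A.4.** *There are a probability vector $\lambda$ and functions $h_i\ge0$ with $\sum_ih_i^2\le1$ such that*

$$W_\epsilon\le\sum_i\sqrt{\lambda_i}\Big(\int p_ih_i-\epsilon\|h_i\|_\infty\Big).$$

*Proof.* Let $K$ be the set of tuples $(q_i)$ with $0\le q_i\le p_i$ and $\int(p_i-q_i)\le\epsilon$. It is convex and weakly compact in $L^2(\mu)^{\Theta}$. The function

$$F(\lambda,q)=\int\Big(\sum_i\lambda_iq_i^2\Big)^{1/2}$$

is concave and continuous in $\lambda$, and convex and norm-continuous in $q$. By Theorem A.1 it has a saddle point $(\lambda,q)$. Call its value $A$. If $A=0$, then every $q_i$ vanishes, so $W_\epsilon=0$ and we may take $h=0$.

Otherwise put $\bar q=(\sum_i\lambda_iq_i^2)^{1/2}$. The one-sided derivative of $F(\cdot,q)$ from $\lambda$ toward the $i$-th vertex is nonpositive. By monotone convergence it equals $\frac12\int(q_i^2/\bar q-\bar q)$, with $0/0=0$. Hence $\int q_i^2/\bar q\le A$. Taking $Q=(\bar q/A)\mu$ and $w_i=Aq_i/\bar q$ gives $w_iQ=q_i\mu$ and $\|w_i\|_{L^2(Q)}\le A$. Thus $W_\epsilon\le A$.

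Next, $A$ is also the infimum of $F(\lambda,\cdot)$ over all tuples with $\|q_i-p_i\|_1\le\epsilon$. Indeed, truncating $q_i$ to $[0,p_i]$ increases neither $|q_i|$ nor $|q_i-p_i|$. Write $F(\lambda,q)$ as the maximum of $\sum_i\sqrt{\lambda_i}\int q_ih_i$ over the weak-star compact set $\{\sum_ih_i^2\le1\}$. Theorem A.1 gives $h$ with $A=\sum_i\sqrt{\lambda_i}(\int p_ih_i-\epsilon\|h_i\|_\infty)$. Replacing $h_i$ by $|h_i|$ cannot decrease this sum. ∎

*Upper bound.* Fix $Q$ and feasible weights $w_i$. For a word $\omega$ of length $t$, define

$$\Phi(x)(\omega)=\mathbb E[g(x_t)\mid x_0=x,\ (u_1,\dots,u_t)=\omega].$$

This does not depend on the policy, and $|\Phi(x)(\omega)|\le1$. Since the latents are drawn independently of the states, $f^{\pi_i}(x)=H\int\Phi(x)\,d\mathbb P_i$. Use the kernel $k(x,x')=\langle\Phi(x),\Phi(x')\rangle_{L^2(Q)}$ and the functions $\nu_i(x)=H\langle w_i,\Phi(x)\rangle_{L^2(Q)}$. Then $\|\nu_i\|_k\le H\|w_i\|_{L^2(Q)}$ and $|f^{\pi_i}-\nu_i|\le\epsilon H$ everywhere.

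*Lower bound, step 1: a family of instances.* Fix numbers $b_i\ge0$. The initial state is a uniform sign vector $\sigma$. At time zero, the decoder ignores the latent and the action has no effect. Afterwards the action equals the latent, and the state records $\sigma$ and all earlier latents. The pair at time $t$ thus determines $\sigma$ and $\omega=(u_1,\dots,u_t)$. Give it the loss $\operatorname{sign}\sum_i\sigma_ib_ip_i(\omega)$. Then

$$\sum_i\sigma_ib_iV^{\pi_i}(\sigma)=H\int\Big|\sum_i\sigma_ib_ip_i\Big|.$$

Substitute the approximation in Eq. (2) on the left and average over $\sigma$. The constants $c_{\pi_i}$ cancel, and the errors contribute at most $\epsilon H\|b\|_1$. All policies act alike at time zero, so the RKHS functions contribute at most $\mathbb E\|\sum_i\sigma_ib_i\nu_i\|_k\le B\|b\|_2$. By Theorem A.2,

$$\frac H{\sqrt2}\int\Big(\sum_ib_i^2p_i^2\Big)^{1/2}\le B^*_\epsilon\|b\|_2+\epsilon H\|b\|_1\qquad\text{for all }b\ge0.\tag{4}$$

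*Step 2: thinning.* Take $\lambda$ and $h$ from Lemma A.4 at accuracy $2\epsilon$. Put $t_i=\|h_i\|_\infty\le1$ and discard indices with $t_i=0$. Let the $\delta_i$ be independent Bernoulli variables with means $t_i^2$, and set $b_i=\delta_i\sqrt{\lambda_i}/t_i$. Then

$$\mathbb E\|b\|_2\le1,\qquad\mathbb E\|b\|_1=\sum_i\sqrt{\lambda_i}\,t_i .$$

At a fixed word, let $Z=\sum_j\delta_jh_j^2/t_j^2$. We have $\mathbb E[Z\mid\delta_i=1]\le1+\sum_jh_j^2\le2$. Cauchy–Schwarz followed by Jensen's inequality gives

$$\mathbb E\Big(\sum_ib_i^2p_i^2\Big)^{1/2}\ge\sum_i\mathbb E\frac{\delta_i\sqrt{\lambda_i}\,p_ih_i}{t_i^2\sqrt Z}\ge\frac1{\sqrt2}\sum_i\sqrt{\lambda_i}\,p_ih_i,$$

where terms with zero numerator are read as zero. Taking expectations in Eq. (4), we obtain

$$B^*_\epsilon\ge\frac H2\sum_i\sqrt{\lambda_i}\Big(\int p_ih_i-2\epsilon t_i\Big)\ge\frac H2W_{2\epsilon}.\qquad∎$$

We record one more consequence of Eq. (4). If $n$ parameters have disjoint sets of words $E_i$ with $\mathbb P_i(E_i)\ge\alpha$, then taking $b_i=1$ for these parameters gives

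$$B^*_\epsilon\ge H\sqrt n\,(\alpha/\sqrt2-\epsilon).\tag{5}$$

### A.3 PROOF OF PROPOSITION 5.1

Let $Q$ draw the length $\tau$ as $\mathbb P_\theta$ does, and then draw the word from $q_\tau$ of Theorem A.3. This gives $W_0^2\le C_m\mathbb E(\tau+1)^{(m-1)/2}=O(H^{(m-1)/2})$, and Theorem 4.2 yields the upper bound.

For the lower bound, let $t=\lceil H\rceil$, so that $\gamma^t\ge1/8$. The simplex contains $\Omega(t^{(m-1)/2})$ points at mutual distance at least $3/\sqrt t$. By Markov's inequality, the empirical frequency of $t$ letters is within $\sqrt{2/t}$ of the true parameter with probability at least $1/2$. These events, intersected with $\{\tau\ge t\}$, are disjoint. Apply Eq. (5) with $\alpha=1/16$. ∎

### A.4 PROOF OF THEOREM 5.2

Let $\Lambda_{\theta,t}=\prod_{j\le t}p_\theta(u_j)/p_0(u_j)$. For $\beta\ge0$,

$$\mathbb E_{p_\theta}\Lambda_{\theta,t}^\beta=\mathbb E_{p_0}\Lambda_{\theta,t}^{1+\beta}=e^{t\beta(1+\beta)|\theta|^2/2}.\tag{6}$$

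*Part 1.* The upper bound follows from Theorem 4.2 and Eq. (3), with $\varrho_t\le e^{\kappa t}$. For the lower bound, let $\theta_1,\dots,\theta_m$ be the coordinate vectors scaled by $\sqrt{2\kappa}$, and take $b_i=m^{-1/2}$ in Eq. (4). Under $p_0$, the variables $\Lambda_{\theta_i,t}$ are i.i.d. in $i$. The law of large numbers and Fatou's lemma give $B^*_0(\kappa)\ge2^{-1/2}\sum_t\gamma^te^{\kappa t}$.

*Part 2.* By a volume argument, the parameter ball contains $2^m$ points at mutual squared distance at least $\kappa/2$. Keep $n=\lceil e^{\kappa H/16}/2\rceil$ of them. Nearest-neighbor decoding from the mean of $t=\lceil H\rceil$ letters fails with probability at most $(n-1)e^{-\kappa t/16}\le1/2$. Apply Eq. (5) with $\alpha=1/16$.

*Part 3, upper bound.* Write $L=\log(1/\epsilon)$ and $a=\log(1/\gamma)$. Let $t_0=\lceil\log(2/\epsilon)/a\rceil$ and $J=(1-\gamma)t_0\le L+2$. Let $Q$ choose a length uniformly from $\{0,\dots,t_0-1\}$ and draw letters from $p_0$. On these lengths, $d\mathbb P_\theta/dQ=JY$ with $Y=\gamma^\tau\Lambda_{\theta,\tau}$. Since $\gamma e^{\kappa/r}=1$, Eq. (6) gives

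$$\mathbb E_{\mathbb P_\theta}[Y^{1/r};\ \tau<t_0]\le J.$$

Set $\ell=(2J/\epsilon)^r$ and $w=JY\,\mathbf 1\{Y\le\ell\}$. The discarded mass is at most $\gamma^{t_0}+J\ell^{-1/r}\le\epsilon$. Also,

$$\mathbb E_Qw^2\le J^2\ell^{1-1/r}=J^2(2J/\epsilon)^{r-1}.$$

Theorem 4.2 now gives the upper bound.

*Part 3, lower bound.* If $L$ is below an absolute constant, the claim follows from part 2. Otherwise put

$$L'=L-\log L,\qquad z=\sqrt{\frac{2L'}{r+1}},\qquad t=\Big\lceil\frac{rL'}{(r+1)a}\Big\rceil .$$

Let $\alpha_1$ and $\alpha_0$ be the standard normal upper tails at $z$ and $z+\sqrt{2\kappa t}$. Then

$$\alpha_1\ge c\,e^{-L'/(r+1)}/\sqrt L,\qquad\alpha_1/\alpha_0\ge e^{\kappa t+z\sqrt{2\kappa t}},\qquad\gamma^t\ge\tfrac12e^{-rL'/(r+1)} .$$

In particular, $\gamma^t\alpha_1\ge8\epsilon$ for large $L$.

Take $n=\lfloor1/(2\alpha_0)\rfloor+1$ scaled coordinate vectors as in part 1. Let $E_i$ be the event that $\tau\ge t$ and that $i$ is the only coordinate of $t^{-1/2}\sum_{j\le t}u_j$ exceeding $z+\sqrt{2\kappa t}$. These events are disjoint. Independence of the coordinates gives $\mathbb P_i(E_i)\ge\gamma^t\alpha_1/2$. By Eq. (5),

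$$\Big(\frac{B^*_\epsilon(\kappa)}H\Big)^2\ge c\,\gamma^{2t}\frac{\alpha_1^2}{\alpha_0}\ge\frac c{\sqrt L}\exp\Big(\frac{-2r-1+r^2+2r}{r+1}L'\Big)=\frac c{\sqrt L}\,e^{(r-1)L'}.\qquad∎$$

### A.5 PROOF OF THEOREM 5.3, PART 1

*Step 1: separating the parameter.* Let $\mathcal K=L^2(\mathcal N(0,I/2))$. For a bounded function $h$ of state-action pairs, let $h_s(u)$ be the mean of $h(s,a)$ under the decoder at $(s,u)$. Define two elements of $\mathcal K$:

$$Dh(s)(y)=\mathbb E_{\zeta\sim\mathcal N(0,I/2)}h_s(y+\zeta)-\pi_0h(s),\qquad\vartheta_\theta(y)=e^{2\langle\theta,y\rangle-|\theta|^2}-1 .$$

Since $1+\vartheta_\theta$ is the density of $\mathcal N(\theta,I/2)$ relative to $\mathcal N(0,I/2)$,

$$\pi_\theta h(s)=\pi_0h(s)+\langle\vartheta_\theta,Dh(s)\rangle.\tag{7}$$

Put $\bar h=\pi_\theta h(s)$. Shifting $\zeta$ by $\theta$ and applying Cauchy–Schwarz gives

$$\big(\mathbb E_\zeta h_s(y+\zeta)-\bar h\big)^2\le e^{2|\theta|^2}\,\mathbb E_\zeta\big(h_s(y+\zeta+\theta)-\bar h\big)^2 .$$

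Average over $y$. Since $Dh(s)$ is centered, and by Jensen's inequality for the decoder,

$$\|Dh(s)\|_{\mathcal K}^2\le e^{4\kappa}\operatorname{Var}_{a\sim\pi_\theta(s)}h(s,a)\qquad\text{for every }\theta\in\Theta.\tag{8}$$

*Step 2: weighting by degree.* Fix a probability vector $\lambda$ on $\Theta$, and restrict $\Theta$ to its support. Decompose $L^2(\lambda)=\bigoplus_jE_j$, where $E_j$ consists of the polynomials of degree at most $j$ that are orthogonal to all polynomials of lower degree. Let $N$ act as multiplication by $j$ on $E_j$. Set $S=e^{\beta N}$ with $0<\beta\le1$. The operator $S$ fixes constants, and it also acts on $L^2(\lambda;\mathcal K)$.

Define $A:L^2(\lambda;\mathcal K)\to L^2(\lambda)$ by $(Av)(\theta)=\langle\vartheta_\theta,v(\theta)\rangle$. We claim that

$$\|SAS^{-1}-A\|\le C\beta\sqrt\kappa.\tag{9}$$

The Hermite expansion writes $\vartheta_\theta=\sum_{l\ge1}\vartheta^{(l)}_\theta$, where $\vartheta^{(l)}_\theta$ is homogeneous of degree $l$ in $\theta$ and has squared norm $(2|\theta|^2)^l/l!$. Correspondingly $A=\sum_lA_l$, with $\|A_l\|^2\le(4\kappa)^l/l!$.

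Both $A_l$ and its adjoint multiply by polynomials of degree $l$, so both raise degree by at most $l$. Hence $A_l=\sum_{|j|\le l}A_{l,j}$, where $A_{l,j}$ shifts the level by exactly $j$. Each $A_{l,j}$ is a Fourier coefficient of $\tau\mapsto e^{\mathrm i\tau N}A_le^{-\mathrm i\tau N}$, so $\|A_{l,j}\|\le\|A_l\|$. Finally,

$$SAS^{-1}-A=\sum_{l,j}(e^{\beta j}-1)A_{l,j},\qquad|e^{\beta j}-1|\le\beta e^l .$$

The norm is therefore at most $\beta\sum_{l\ge1}2le^l\sqrt{(4\kappa)^l/l!}$. Since $\kappa\le1$, this proves Eq. (9).

*Step 3: the weighted Bellman equation.* Regard $F(x)=(f^{\pi_\theta}(x))_\theta$ and $V(s)=(V^{\pi_\theta}(s))_\theta$ as elements of $L^2(\lambda)$. They satisfy $F=g+\gamma TV$ and, by Eq. (7), $V=\pi_0F+A\,DF$.

Put $G=SF$ and $U=SV$, which are bounded because $\Theta$ is finite. The operators $T$, $\pi_0$ and $D$ do not depend on $\theta$, so they commute with $S$. Therefore

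$$G_\theta=g+\gamma TU_\theta,\qquad U_\theta=\pi_\theta G_\theta+e_\theta,\qquad e=(SAS^{-1}-A)\,DG .$$

*Step 4: the energy estimate.* Define

$$\|h\|^2=\sum_\theta\lambda_\theta\mathbb E_{d^{\pi_\theta}}h_\theta^2,\qquad\|h\|_0^2=\sum_\theta\lambda_\theta\mathbb E_{d_0}h_\theta^2,\qquad v=\sum_\theta\lambda_\theta\mathbb E_{s\sim d^{\pi_\theta}}\operatorname{Var}_{a\sim\pi_\theta(s)}G_\theta .$$

Let $\bar d$ be the measure whose density is the pointwise maximum of the densities of the state marginals. By assumption, $d^{\pi_\theta}\le\bar d\le\rho\,d^{\pi_\theta}$ for every $\theta$. Eqs. (8) and (9) give

$$\|e\|^2\le\int\|e(s)\|^2_{L^2(\lambda)}\,d\bar d\le C\kappa\beta^2\int\sum_\theta\lambda_\theta\|DG_\theta(s)\|_{\mathcal K}^2\,d\bar d\le C\rho\kappa\beta^2v .$$

Choose $\beta=c/\sqrt{\rho\kappa H}$, so that $\|e\|^2\le v/(2H)$. The family $(\pi_\theta G_\theta)_\theta$ has squared norm $\|G\|^2-v$. By Cauchy–Schwarz,

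$$\|U\|\le\sqrt{\|G\|^2-v}+\sqrt{v/(2H)}\le\sqrt{1+1/(2H)}\ \|G\| .$$

For any bounded state function $\psi$, the flow equation gives $\gamma\mathbb E_{d^\pi}T\psi=\mathbb E_{d^\pi}\psi-H^{-1}\mathbb E_{d_0}\psi$. Apply it to $\psi=U_\theta^2$. Using $|g|\le1$, Jensen's inequality and $\gamma\ge1/2$, we get

$$\|G\|^2-2\|G\|\le\|G-g\|^2\le\gamma\|U\|^2-\frac\gamma H\|U\|_0^2\le\Big(1-\frac1{2H}\Big)\|G\|^2-\frac{\|U\|_0^2}{2H}.$$

Hence $\|U\|_0^2\le4H\|G\|-\|G\|^2\le4H^2$.

*Step 5: truncation.* Project $V(s)$ onto $\bigoplus_{j\le n}E_j$. The result $V_{\le n}$ is a polynomial in $\theta$ with bounded coefficients, and

$$\|V-V_{\le n}\|_0\le e^{-\beta n}\|U\|_0\le\epsilon H/4 .$$

Thus, for every $\lambda$, some polynomial $p$ of degree at most $n$ has $\sum_\theta\lambda_\theta\|V^{\pi_\theta}-p(\theta)\|^2_{L^2(d_0)}\le(\epsilon H/4)^2$. This expression is convex in $p$ and linear in $\lambda$. Theorem A.1 gives one polynomial whose error is at most $\epsilon H/2$ for every $\theta\in\Theta$.

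*Step 6: the kernel.* The coefficients of this polynomial span a subspace of $L^2(d_0)$ of dimension $M\le(m+1)^n$. Let $\psi(s)\in\mathbb R^M$ list an orthonormal basis. The orthogonal projection of $V^{\pi_\theta}$ is $\langle w_\theta,\psi\rangle$, with $|w_\theta|\le H$ and error at most $\epsilon H/2$.

Set $\psi$ to zero wherever $|\psi|^2>2M/\epsilon$. This set has $d_0$-measure at most $\epsilon/2$, so the $L^1$ error grows by at most $\epsilon H/2$. The kernel $\frac\epsilon{2M}\langle\psi(s),\psi(s')\rangle$ then satisfies Eq. (2) with $B=H\sqrt{2M/\epsilon}$. ∎

### A.6 PROOF OF THEOREM 5.3, PART 2

Let $n=\lfloor\sqrt{\kappa H}/4\rfloor$ and $t=\lceil H\rceil$. If $n=0$, two equally likely absorbing states with losses $\pm1$ suffice. Otherwise use the parameters $\theta_z=\sqrt{2\kappa/n}\,z$ for $z\in\{0,1\}^n$, padded with zeros.

The state consists of a clock, a vector $y\in\{0,1\}^n$ and a phase $\varphi\in\mathbb R/2\mathbb Z$. Initially $y$ and $\varphi$ are independent and uniform, and $y$ never changes. At time zero, the decoder ignores the latent and only the clock advances. At times $1,\dots,t$, the action is the latent $u$, and

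$$\varphi\leftarrow\varphi+\frac1t\sqrt{\frac n{2\kappa}}\,\langle y,u\rangle .$$

From time $t+1$ on, the state is frozen and the loss is $h(\varphi)$, where $h=1$ on $[0,1)$ and $h=-1$ on $[1,2)$. Earlier losses are zero. Under every $\pi_\theta$, the phase stays uniform and independent of $y$. The state distribution therefore does not depend on $\theta$.

Under $\theta_z$, the total phase change is $\langle z,y\rangle+\xi$, where $\xi$ is centered Gaussian given $y$, with variance at most $n^2/(2\kappa t)\le1/32$. Since $h(\varphi+1)=-h(\varphi)$, the value at an initial state is

$$V^z(y,\varphi)=H\gamma^{t+1}(-1)^{\langle z,y\rangle}\,\mathbb E_\xi h(\varphi+\xi).$$

We have $\gamma^{t+1}\ge1/16$ and $\mathbb E[h(\varphi)h(\varphi+\xi)]\ge1-2\mathbb E|\xi|\ge1/2$. The functions $\chi_z=h(\varphi)(-1)^{\langle z,y\rangle}$ therefore satisfy $\mathbb E_{d_0}[\chi_zV^z]\ge H/32$. They are centered, orthonormal and $\pm1$-valued.

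Now take a kernel satisfying Eq. (2), and let $\Phi(s)$ be its feature map averaged over the first action. This map does not depend on $z$, and $\|\Phi(s)\|_k\le1$. Correlating Eq. (2) with $\chi_z$ gives

$$H/32-\epsilon H\le B\,\big\|\mathbb E_{d_0}[\chi_z\Phi]\big\|_k\qquad\text{for every }z.$$

By Bessel's inequality, $\sum_z\|\mathbb E_{d_0}[\chi_z\Phi]\|_k^2\le1$. One of these $2^n$ norms is thus at most $2^{-n/2}$, so $B\ge H2^{n/2}/64$. ∎
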